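# On the Number of Minima of the Probability of Misclassification for Linear Feature Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single linear feature for two equally likely, nonsingular normal populations in $n$ dimensions is often chosen by a descent method applied to the probability of misclassification. This note asks how many minima such a method has to contend with. For $n\ge3$, the largest possible number of strict local minima, counted as directions, is shown to lie between $n+2$ and $166n$. Any $n$ linearly independent directions can be strict local minima with any prescribed common error in $(0,\frac12)$. If that error is small enough, depending on $n$, they can be exactly the global minima. For rules with a single threshold and optimal error at most $\frac14$, the possible sets of optimal directions are precisely the nonempty linearly independent sets.

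## TABLE OF CONTENTS

Preface

1. Introduction
2. Bounding the Number of Local Minima
3. Constructing Populations from a Curve
4. Minimizing over Single Threshold Rules
5. Prescribing the Minima
6. A Numerical Example
7. Concluding Remarks

References

## PREFACE

When many measurements are combined into one feature, the quality of that feature depends only on the separation of the two means and on the two variances. One might therefore expect only a few locally best features, however many measurements there are. This note shows that the expectation is wrong. In the worst case their number grows in proportion to the number of measurements, and the customary starting feature may be one of many inferior ones.

## 1. Introduction

Let $\Pi_1$ and $\Pi_2$ be equally likely normal populations in $E^n$, $n\ge2$, with means $\mu_i$ and positive definite covariance matrices $\Sigma_i$. A nonzero $1\times n$ vector $B$ carries them to univariate normal densities $p_i(a,B)$, for which the Bayes rule errs with probability

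$$g(B)=\frac12\int\min\{p_1(a,B),p_2(a,B)\}\,da .$$

This quantity depends only on the line spanned by $B$, which we call its direction. Minima are always counted as directions.

Guseman and Walker [1] (see also [2]) differentiate $g$ and seek a local minimum by iteration from

$$B_0=(\mu_1-\mu_2)^T(\Sigma_1+\Sigma_2)^{-1}.$$

How many different answers could such an iteration return? Let $M(n)$ be the supremum, over all pairs of populations, of the number of strict local minima of $g$. Strictness is needed, since $g$ is constant when $\mu_1=\mu_2$ and $\Sigma_2=2\Sigma_1$. We prove that

$$n+2\le M(n)\le166n\qquad(n\ge3).$$

The upper bound is Theorem 1. Theorem 2 determines the possible sets of optimal directions for single threshold rules whose optimal error is at most $\frac14$. Theorems 3 and 4 prescribe $n$ local or global minima of $g$, and Section 6 completes the lower bound. The main tool for the constructions is Lemma 4, which shows that a function built from the normal quantile has the Pick property.

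Anderson and Bahadur [3] described the admissible single threshold rules by the vectors $((1-t)\Sigma_1+t\Sigma_2)^{-1}(\mu_2-\mu_1)$. The reduction to a search over $t$ also appears in Peterson and Mattson [4] and Kazakos [5]. Gyamfi et al. [6] give a local iteration for single threshold rules. Wu and Hao [7] minimize $g$ itself and prove consistency assuming a unique minimizer, remarking that conditions for uniqueness are hard to specify. We know of no earlier bound on $M(n)$, and of no earlier example in which the number of strict minima grows with $n$.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $\mathbb C_+$ is the open upper half-plane, and

$$\mu=\mu_2-\mu_1,\qquad m=B\mu,\qquad x=B\Sigma_1B^T,\qquad y=B\Sigma_2B^T .$$

We may assume $\mu_1=0$. Let $G(x,y)$ be the Bayes error for $N(0,x)$ and $N(1,y)$, so that $g=G(x/m^2,y/m^2)$ when $m\ne0$. Put $d=y-x$ and $\ell=\log(y/x)$. For $d\neq0$ these two densities cross at

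$$a_\pm=\frac{-x\pm\sqrt{xy(1+d\ell)}}{d}.$$

The root $a_+=(x+xy\ell)/(x+\sqrt{xy(1+d\ell)})$ is analytic across $d=0$. The root $a_-$ lies outside $[0,1]$ and is of order $1/|d|$ as $d\to0$.

The rule which cuts only at $a_+$ has the analytic error

$$G^*(x,y)=\tfrac12\Phi(-a_+/\sqrt x)+\tfrac12\Phi((a_+-1)/\sqrt y).$$

The difference $G^*-G$ is half the integral of $|p_1-p_2|$ over the tail beyond $a_-$. Each of its derivatives is therefore $O(|d|^{-k}e^{-c/d^2})$ locally as $d\to0$, for some $k$ and $c>0$. Hence $G$ is infinitely differentiable, and

$$G<G^*\ \text{ where } x\ne y,\qquad G \text{ and } G^* \text{ have the same Taylor series where } x=y.\tag{1}$$

## 2. Bounding the Number of Local Minima

In this section the local minima are identified with zeros of a function of one variable. The zeros are then counted by repeated use of Rolle's theorem, in the manner of Khovanskii [8].

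Suppose $x<y$, and let $p(a_\pm)$ denote the common value of the two densities at $a_\pm$. The derivative of a normal density with respect to its variance is half its second derivative in $a$. Differentiating $2G=1-\int_{a_-}^{a_+}(p_1-p_2)$ therefore gives

$$4xG_x=\big[a\,p(a)\big]_{a_-}^{a_+},\qquad 4yG_y=\big[(1-a)p(a)\big]_{a_-}^{a_+}.$$

Put $w=\sqrt{xy(1+d\ell)}/d^2$. Then $a_\pm=-x/d\pm dw$ and $p(a_+)=e^{2w}p(a_-)$, whence

$$xG_x+yG_y>0,\qquad \frac{G_x+G_y}{xG_x+yG_y}=\frac{d^2\,w\coth w}{xy}.\tag{2}$$

By symmetry, (2) also holds for $x>y$. Where $x=y$ we have $G_x=G_y>0$, since $G(x,x)=\Phi(-1/(2\sqrt x))$. In particular,

$$\text{for fixed } x \text{ and } y,\ g \text{ is strictly decreasing in } |m|.\tag{3}$$

Choose coordinates with $\Sigma_1=I$ and $\Sigma_2=\operatorname{diag}(\lambda_i)$. Call the pair *regular* if the $\lambda_i$ are distinct and different from $1$ and no component of $\mu$ vanishes. Regular pairs form a dense open set.

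Call an open set of directions a *well* if $g$ takes in it a value smaller than all its values on the boundary. Every well contains a local minimum, and every strict local minimum lies in arbitrarily small wells. Since $g$ is jointly continuous in the direction and the parameters, a well remains a well after a small change of parameters.

**Lemma 1.** *Let $X,Y$ be polynomials of degree at most $2n$, positive on the real line, with $Y/X$ nonconstant. Put $\ell=\log(Y/X)$. If $c_0,c_1,c_2$ are real polynomials of degree at most $N$, not all zero, then $c_0+c_1\ell+c_2\ell^2$ has at most $10N+20n+2$ real zeros.*

**Proof:** The function $\ell$ has infinitely many branches, so it is transcendental over the rational functions. Let $Z_k(N)$ be the supremum of the number of real zeros of nonzero expressions of degree at most $k$ in $\ell$, with coefficients of degree at most $N$.

Suppose $\Theta$ has degree $k\ge1$ in $\ell$ and leading coefficient $c_k$. Then $\Theta/c_k$ is nonconstant. Hence $XYc_k^2(\Theta/c_k)'$ is a nonzero expression of degree at most $k-1$ in $\ell$, with coefficients of degree at most $2N+4n$. The zeros of $c_k$ cut the line into at most $N+1$ intervals, and Rolle's theorem on each gives

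$$Z_k(N)\le Z_{k-1}(2N+4n)+2N+1 .$$

Starting from $Z_0(N)=N$, we obtain $Z_1(N)\le4N+4n+1$ and then the stated bound. ∎

**THEOREM 1.** *For a regular pair, $g$ has at most $166n$ local minima, and all are strict. For every pair, $g$ has at most $166n$ strict local minima.*

**Proof:** Disjoint wells persist on passing to a nearby regular pair, so the second statement follows from the first. A local minimum which is not strict is a limit of other local minima. It therefore suffices to count the local minima $B$ of a regular pair.

We first exclude $m=0$. If $m=0$ and $x=y$, then $g(B)=\frac12$ and nearby directions do better. If $m=0$ and $x\ne y$, then $g$ is locally a smooth function of $m/\sqrt x$ and $y/x$. It is even in the first variable and has nonzero derivative in the second. Thus $B$ is stationary for $y/x$. It is then a coordinate direction, and $m=0$ contradicts regularity.

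Normalize $m=1$ and put $\Sigma(t)=(1-t)\Sigma_1+t\Sigma_2$. The Lagrange condition is

$$\Sigma(t)B^T=H\mu,\qquad t=\frac{G_y}{G_x+G_y},\qquad H=\frac{xG_x+yG_y}{G_x+G_y}>0 .$$

The diagonal matrix $\Sigma(t)$ is nonsingular, because $\mu$ has no zero component. Define polynomials in $t$ by

$$P=\det\Sigma(t),\quad V=\mu^T\operatorname{adj}\Sigma(t),\quad R=V\mu,\quad X=V\Sigma_1V^T,\quad Y=V\Sigma_2V^T,\quad D=Y-X .$$

Then $B=V/R$, $H=P/R$, $x=X/R^2$ and $y=Y/R^2$. We now regard these as functions of $t$.

The degrees of $P$ and $R$ are at most $n$ and $n-1$, and those of $X,Y,D$ are at most $2n-2$. By regularity, $V(t)$ never vanishes for real $t$ and passes through every coordinate direction. Hence $X,Y>0$, and $Y/X$ is nonconstant.

By (2), every local minimum arises from a real $t$ with $PR\ne0$ at which either $D=0$ or

$$\Psi=w\coth w-A=0,\qquad\text{where } A=\frac{xy}{Hd^2}=\frac{XYR}{PD^2}.$$

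Write $S=R^2+D\ell$ and $W=w^2=XYR^2S/D^4$. On any interval where $PRD\neq0$, differentiation gives

$$\Psi'=\frac{W'}{2W}(1-w\coth w-A)\,\Psi+\frac A2\,\Theta_0,\qquad 
\Theta_0=\Big(\frac WA+1-A\Big)\frac{W'}W-\frac{2A'}A .$$

Multiplying $\Psi$ by an integrating factor and applying Rolle's theorem, we find a zero of $\Theta_0$ between any two zeros of $\Psi$ in such an interval. Now

$$PD^3XYRS\,\Theta_0=(P^2RS+PD^2-XYR)\Big(XYRDS\frac{W'}W\Big)-2D^2S\Big(PDXYR\frac{A'}A\Big).\tag{4}$$

The first two factors on the right are linear in $\ell$, with polynomial coefficients of degrees at most $5n$ and $9n$. The factor $D^2S$ is linear in $\ell$ with coefficients of degree at most $6n$. The last factor is a polynomial of degree at most $8n$. Thus (4) has the form in Lemma 1, with $N=14n$.

We check that (4) is not identically zero. Its coefficient of $\ell^2$ is $P^2R^2D^3XY$ times the logarithmic derivative of $xy/d^3$. Differentiating $1/H=\mu^T\Sigma(t)^{-1}\mu$ gives $H'=d$, and we also have $H=(1-t)x+ty$. Hence $x'=-td'$ and $y'=(1-t)d'$, so this logarithmic derivative is

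$$d'\Big(-\frac tx+\frac{1-t}y-\frac3d\Big).$$

Here $d'\not\equiv0$, since $y/x$ is nonconstant. At $t=0$ the second factor is nonzero or infinite, since $d\ne3y$.

By Lemma 1, (4) has at most $160n+2$ real zeros. There are at most $4n-2$ maximal intervals on which $PRD\ne0$, so $\Psi$ has at most $164n$ zeros in them. The zeros of $D$ contribute fewer than $2n$ further values of $t$. ∎

## 3. Constructing Populations from a Curve

In this section we build populations whose transformed variances $(x,y)$ touch a given curve at $n$ chosen points.

Let $\mathcal B$ be the class of positive functions on $(0,\infty)$ which extend holomorphically to $\mathbb C\setminus(-\infty,0]$ with nonnegative imaginary part on $\mathbb C_+$. These are the nonzero complete Bernstein functions. We use the following facts [9, Chapters 6 and 7]. The class is closed under convergent positive mixtures and under $h\mapsto s/h(s)$. Each member has a representation

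$$h(s)=\alpha+\beta s+\int_{(0,\infty)}\frac{s}{s+\tau}\,d\nu(\tau),\qquad\alpha,\beta\ge0,\quad\nu\ge0.\tag{5}$$

If $h$ is not rational, then $\nu$ has infinite support.

For any smooth function $h$ on an interval, define the symmetric kernels

$$K_2(s,r)=\frac{h(s)-h(r)}{s-r},\qquad K_1(s,r)=h(s)-sK_2(s,r).$$

Their diagonal values are $y_h=h'$ and $x_h=h-sh'$. Given distinct nodes $s_1,\dots,s_n$, the *model* of $h$ is

$$\mu=(1,\dots,1)^T,\qquad\Sigma_k=\big[K_k(s_i,s_j)\big]_{i,j}\quad(k=1,2).$$

These are Loewner's matrices [10], paired as in the realization method of Mayo and Antoulas [11]. The $i$th unit row vector $e_i$ has $m=1$ and $(x,y)=(x_h(s_i),y_h(s_i))$, and it satisfies

$$(\Sigma_1+s_i\Sigma_2)e_i^T=h(s_i)\mu.\tag{6}$$

We also use the Newton basis

$$f_j=\sum_{i\le j}e_i\prod_{l\le j,\ l\ne i}(s_i-s_l)^{-1}.$$

In this basis $\mu$ becomes $(1,0,\dots,0)^T$, and the entries of $\Sigma_k$ become divided differences of $K_k$ in both variables. These extend continuously to coincident nodes. When all nodes equal $1$, they are the Taylor coefficients of $K_k$ at $(1,1)$. We denote this confluent model by $\mathcal M_n(h)$. It depends only on the derivatives of $h$ at $1$ of order at most $2n-1$.

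**Lemma 2.** *Let $h\in\mathcal B$ be nonrational.*

*(a) Every model of $h$ with positive nodes, confluent or not, has positive definite matrices.*

*(b) For each $n$ there is a $\delta>0$ with the following property. Let $I\subset[\frac12,2]$ be a nondegenerate closed interval, and let $\tilde h$ be smooth with $\|\tilde h-h\|_{C^{2n+1}(I)}<\delta$. Then every model of $\tilde h$ with at most $n+1$ nodes in $I$ has positive definite matrices, and $x_{\tilde h}/y_{\tilde h}$ is strictly increasing on $I$.*

**Proof:** By (5),

$$K_1(s,r)=\alpha+\int\frac{sr\,d\nu(\tau)}{(s+\tau)(r+\tau)},\qquad 
K_2(s,r)=\beta+\int\frac{\tau\,d\nu(\tau)}{(s+\tau)(r+\tau)}.\tag{7}$$

The successive divided differences of $1/(s+\tau)$ in $s$ are $\pm\prod_{i\le j}(s_i+\tau)^{-1}$. Those of $s/(s+\tau)$ are $s_1/(s_1+\tau)$ and, for $j\ge2$, $\pm\tau\prod_{i\le j}(s_i+\tau)^{-1}$. Each list consists of linearly independent rational functions of $\tau$. Since $\nu$ has infinite support, their Gram matrices are positive definite. This proves (a).

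By compactness, the least eigenvalues of the Newton matrices with $n+1$ nodes in $[\frac12,2]$ have a positive lower bound. By the Hermite–Genocchi formula, the entries change by $O(\delta)$ when $h$ is replaced by $\tilde h$. Finally, $h''<0$, so $\tilde h''<0$ for small $\delta$. Then $x_{\tilde h}'=-s\tilde h''>0$ and $y_{\tilde h}'<0$. ∎

**Lemma 3.** *Take a model with $n$ distinct nodes in $I$ of a function $\tilde h$ as in Lemma 2(b). Suppose $B\neq0$ has $(x,y)=c\,(x_{\tilde h}(s),y_{\tilde h}(s))$ for some $s\in I$. Then $m^2\le c$, and equality is possible only in the directions $e_i$.*

**Proof:** If $s$ is not a node, adjoin it and extend $B$ by a zero. Let $e$ be the unit vector belonging to $s$. By (6) and the Cauchy–Schwarz inequality for $\Sigma_1+s\Sigma_2$,

$$\tilde h(s)^2m^2\le(x+sy)\,\tilde h(s)=c\,\tilde h(s)^2 .$$

Equality requires $B$ to be a multiple of $e$, in which case $s$ was an original node. ∎

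Suitable functions come from curves by the Legendre transformation. If $x=\gamma(y)$ is a smooth arc with $\gamma''>0$, solve $\gamma'(y)=-s$ for $y$ and put $h(s)=\gamma(y)+sy$. The arc is then $(x_h(s),y_h(s))$, and we call $h$ its *dual*. Conversely, every $h$ with $h''<0$ is the dual of the arc $(x_h,y_h)$.

## 4. Minimizing over Single Threshold Rules

In this section we show that the curve on which a single threshold between the means gives error $\varepsilon$ has its dual in $\mathcal B$.

Fix $0<\varepsilon<\frac12$, and put

$$u_0=1-\varepsilon,\qquad c'=\min(\varepsilon,\tfrac12-\varepsilon),\qquad c''=\max(\varepsilon,\tfrac12-\varepsilon).$$

The positive solutions of $\Phi(-z_1)+\Phi(-z_2)=2\varepsilon$ are

$$z_1=\Phi^{-1}(u_0-u),\qquad z_2=\Phi^{-1}(u_0+u),\qquad -c'<u<c'.$$

Along them the quantity

$$s=\frac{z_2\,\phi(z_1)}{z_1\,\phi(z_2)}\tag{8}$$

increases from $0$ to $\infty$, and we take it as the parameter. Define

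$$F(s)=sz_1^2+z_2^2,\qquad h_\varepsilon(s)=s/F(s).$$

Since $\phi(z_1)z_1'+\phi(z_2)z_2'=0$, we have $sz_1z_1'+z_2z_2'=0$, and so $F'=z_1^2$. For $h=h_\varepsilon$ it follows that

$$\sqrt{x_h}=hz_1,\qquad\sqrt{y_h}=hz_2/s.\tag{9}$$

Thus $(x_h,y_h)$ is the unique solution of

$$z_1\sqrt x+z_2\sqrt y=1,\qquad\phi(z_1)/\sqrt x=\phi(z_2)/\sqrt y.\tag{10}$$

These equations say that the densities cross at the point $z_1\sqrt x\in(0,1)$, which must be $a_+$. Therefore $G^*(x_h(s),y_h(s))=\varepsilon$ for all $s>0$.

**Lemma 4.** *For every $\varepsilon\in(0,\frac12)$, the function $h_\varepsilon$ belongs to $\mathcal B$ and is not rational.*

**Proof:** We continue $\Phi^{-1}$ to the complex plane, invert (8) there, and integrate $F'=z_1^2$.

*Step 1.* For $\operatorname{Re}z\ge0$, put

$$T(z)=\frac{z\,\Phi(-z)}{\phi(z)}=z\int_0^\infty e^{-zv-v^2/2}\,dv.$$

Two integrations by parts show that $T(z)\to1$ as $z\to\infty$ in this half-plane. For $\operatorname{Re}z>0$ we also have

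$$T(z)=\int_{-\infty}^\infty\frac{z^2}{z^2+v^2}\,\phi(v)\,dv .$$

Let $z$ lie in the open first quadrant. The second formula gives $\operatorname{Im}T>0$ and $\operatorname{Re}(T/z)>0$. The first gives $\operatorname{Im}(T/z)<0$, because the sine transform of a positive decreasing function is positive. Hence $0<\arg T<\pi/2$ in that quadrant. Since $\operatorname{Re}\Phi=\frac12$ on the imaginary axis, it also follows that $\Phi(-z)\ne0$ for $\operatorname{Re}z\ge0$.

The entire function $\Phi$ has no critical points, and its only finite asymptotic values are $0$ and $1$. Indeed, $|\Phi|\to\infty$ along the imaginary axis, so by symmetry an asymptotic path may be taken in the right half-plane. There $\Phi(-z)$ has the unbounded continuous logarithm $-z^2/2-\log z+O(1)$, which excludes a finite nonzero limit.

By the monodromy theorem, $z(u)=\Phi^{-1}(u)$ therefore extends holomorphically to $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$. Since $\Phi$ is real on the real axis and has real part $\frac12$ on the imaginary axis, this extension maps $\mathbb C_+$ into $\mathbb C_+$, and $\operatorname{Re}z>0$ when $\operatorname{Re}u>\frac12$.

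Put $k(u)=\log z(u)+z(u)^2/2$, with the principal logarithm, and let $\kappa=\operatorname{Im}k$. For $\operatorname{Re}u>\frac12$,

$$k(u)=\log T(z(u))-\log(1-u)-\log\sqrt{2\pi}.\tag{11}$$

As $u\to1$ we have $z\to\infty$, and so $\operatorname{Re}k\to+\infty$. We need three facts for $u\in\mathbb C_+$.

(i) By symmetry, $\kappa(1-\bar u)=\pi-\kappa(u)$. In particular $\kappa=\pi/2$ on $\operatorname{Re}u=\frac12$. By (11),

$$|\arg(1-u)|<\kappa(u)<|\arg(1-u)|+\pi/2\qquad(\operatorname{Re}u>\tfrac12).$$

Consequently $0<\kappa<\pi$ for $0\le\operatorname{Re}u\le1$, and $\kappa>\pi/2$ for $\operatorname{Re}u\ge1$.

(ii) If $0\le\operatorname{Re}u\le1$ and $|z(u)|>1$, the horizontal derivative of $\kappa$ is positive. By (i) it suffices to take $\operatorname{Re}u\ge\frac12$. Then $0<\arg(z+1/z)\le\arg z$. Hence $k'=\sqrt{2\pi}\,(z+1/z)e^{z^2/2}$ has an argument in $(0,\kappa]\subset(0,\pi)$. Note that $|z(u)|>1$ whenever $|u|$ is large.

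(iii) We have $\kappa(r+iv)\le\kappa(1+iv)$ for $\frac12\le r\le1$ and $v>0$. Indeed, where $|z|\le1$ on this segment,

$$\kappa\le\arg z+\tfrac12\sin(2\arg z)\le\pi/2<\kappa(1+iv).$$

The maximum on the segment is therefore attained where $|z|>1$. By (ii), it is attained at the right endpoint.

*Step 2.* Let $\Delta$ be the strip $|\operatorname{Re}u|<c''$ with the real points $|u|\ge c'$ removed. The function

$$\chi(u)=k(u_0+u)-k(u_0-u)$$

is holomorphic and odd on $\Delta$, and it equals $\log s$ on $(-c',c')$. For $u\in\Delta\cap\mathbb C_+$, fact (i) and the inequality $u_0>c''$ give

$$\operatorname{Im}\chi(u)=\kappa(u_0+u)+\kappa(u_0-\bar u)>0,\tag{12}$$

with both terms positive.

As $u\to c'$, either $u_0+u\to1$ or $u_0-u\to\frac12$, or both. In each case $\operatorname{Re}\chi\to+\infty$. We claim that $\liminf|\operatorname{Im}\chi|\ge\pi$ at infinity and at every boundary point of $\Delta$ other than $\pm c'$. By symmetry we may work in the first quadrant.

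Suppose first that $\varepsilon\le\frac14$. On the side $\operatorname{Re}u=c''$, the two arguments in (12) have real parts $\frac32-2\varepsilon\ge1$ and $\frac12$, so the sum exceeds $\pi$. At a real point of $(c',c'']$, the first argument tends to a number greater than $1$, so the first term has lower limit at least $\pi$. At infinity, each term has lower limit at least $\pi/2$. All three statements follow from (i).

Suppose next that $\varepsilon>\frac14$. By (i),

$$\operatorname{Im}\chi(u)=\pi+\kappa(u+1-\varepsilon)-\kappa(u+\varepsilon).$$

This is at least $\pi$ on the side $\operatorname{Re}u=\varepsilon$ by (iii), and for large $\operatorname{Im}u$ by (ii). At a real point of $(c',c'']$, the value $z(u_0-\bar u)$ tends to a negative number, so the second term of (12) tends to $\pi$. The claim is proved.

It follows that $\chi$ maps the preimage of the strip $|\operatorname{Im}\chi|<\pi$ properly to that strip. Every value in the strip is therefore taken the same number of times, counted with multiplicity. By (12), the value $0$ is taken only on $(-c',c')$, where $\chi'>0$. That number is thus one.

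Consequently $u(s)=\chi^{-1}(\log s)$ is holomorphic on $\mathbb C\setminus(-\infty,0]$ and maps $\mathbb C_+$ into $\mathbb C_+$.

*Step 3.* The function $z_1=z(u_0-u(s))$ maps $\mathbb C_+$ into the lower half-plane. Hence $1/z_1\in\mathcal B$, and so $sz_1\in\mathcal B$. By (5),

$$z_1(s)=\frac\alpha s+\beta+\int\frac{d\nu(\tau)}{s+\tau}.$$

Since $F>0$ and $F'=z_1^2$, we have $F(s)=F(0+)+\int_0^sz_1^2$ with $F(0+)\ge0$. This forces $\alpha=0$. Expanding the square shows that $F$ is a positive mixture of the functions

$$1,\qquad s,\qquad\log(1+s/\tau),\qquad\frac1{\tau'-\tau}\log\frac{1+s/\tau}{1+s/\tau'}\quad(\tau\le\tau'),$$

the last being read as a limit when $\tau=\tau'$. All of these lie in $\mathcal B$. Hence $F\in\mathcal B$ and $h_\varepsilon\in\mathcal B$.

If $F$ were rational, so would be $z_1^2$, $z_2^2$ and $\exp(z_2^2-z_1^2)=s^2z_1^2/z_2^2$. Then $z_2^2-z_1^2$ would be constant, whereas it is strictly increasing. ∎

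Let $g^*(B)$ be the infimum of the error over rules which assign a half-line of values of the feature to $\Pi_1$. Its minimizers are the directions of the Bayes linear procedures of [3].

**THEOREM 2.** *Let $0<\varepsilon\le\frac14$. A nonempty set of directions in $E^n$ is the set of minimizers of $g^*$ for some pair of populations with $\min g^*=\varepsilon$ if and only if it is linearly independent. In particular, there are at most $n$ optimal directions when $\min g^*\le\frac14$, and this bound is attained.*

**Proof:** Write $h=h_\varepsilon$. A half-line rule with error at most $\frac14$ has both conditional errors below $\frac12$. Its threshold therefore lies strictly between the transformed means. We may normalize $m=1$, so that the threshold is some $a\in(0,1)$.

Suppose the rule is optimal and has error $\varepsilon$. Then $(a/\sqrt x,(1-a)/\sqrt y)=(z_1(s),z_2(s))$ for some $s$. Stationarity in $a$ gives (10), so $(x,y)=(x_h(s),y_h(s))$. With $a$ fixed, the derivatives of the error in $x$ and $y$ are $z_1\phi(z_1)/(4x)$ and $z_2\phi(z_2)/(4y)$. By (8) and (10) they are in the ratio $1:s$. Stationarity in $B$ therefore gives

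$$(\Sigma_1+s\Sigma_2)B^T=h(s)\mu .$$

Distinct optimal directions $B_i$ thus have distinct parameters $s_i$, and

$$B_i\Sigma_1B_j^T+s_iB_i\Sigma_2B_j^T=h(s_i).\tag{13}$$

Interchanging $i$ and $j$ and subtracting gives $B_i\Sigma_2B_j^T=K_2(s_i,s_j)$ for $i\neq j$. The same holds for $i=j$, since $y=h'(s_i)$. By Lemma 2(a) this Gram matrix is nonsingular, so the $B_i$ are linearly independent.

Conversely, let $1\le q\le n$. Take a model of $h$ with $q$ distinct nodes, and append $n-q$ independent coordinates which are standard normal in both populations. Then $g^*(e_i)\le\varepsilon$ for $i\le q$.

Consider any half-line rule with error at most $\varepsilon$, normalized as above. There are $\theta\in(0,1]$ and $s>0$ such that

$$\theta\,\big(a/\sqrt x,\ (1-a)/\sqrt y\big)=(z_1(s),z_2(s)).$$

Adjoin $s$ as a node if necessary, and let $e$ be its unit vector. By (6), the Cauchy–Schwarz inequality and (9),

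$$h(s)=B(\Sigma_1+s\Sigma_2)e^T\le\sqrt{x\,x_h(s)}+s\sqrt{y\,y_h(s)}=\theta\,h(s).$$

Hence $\theta=1$ and $B$ is a multiple of $e$. The minimum is therefore $\varepsilon$, attained exactly at $e_1,\dots,e_q$. A linear change of coordinates carries these to any $q$ independent directions. ∎

## 5. Prescribing the Minima

We return to the Bayes error $g$. By (1), its level curves have contact of infinite order with those of Section 4 where the variances are equal. This is enough to apply Lemma 2.

**THEOREM 3.** *Let $0<\varepsilon<\frac12$, and let $B_1,\dots,B_n$ be linearly independent. There is a pair of populations for which every $B_i$ is a strict local minimum of $g$ with $g(B_i)=\varepsilon$, and for which the starting vector $B_0$ has the direction of $B_1$.*

*Moreover, there is an $n_0(\varepsilon)$ such that, for $n\ge n_0(\varepsilon)$, the pair can be chosen to have two further local minima with values below $\varepsilon$. The $n+2$ minima then lie in disjoint wells.*

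**Proof:** The assertions are invariant under linear changes of coordinates, so we take $B_i=e_i$. Write $h=h_\varepsilon$.

By (9), $x_h(1)=y_h(1)$. Near this point, (1) and the Implicit Function Theorem show that the curves $G=\varepsilon$ and $G^*=\varepsilon$ are graphs over $y$ with the same Taylor series. The second curve has dual $h$, with $h''<0$. The first therefore has a smooth dual $\tilde h$ near $s=1$, with the same Taylor series as $h$ at $1$.

By Lemma 4, Lemma 2(b) applies to $\tilde h$ on a sufficiently short interval $I$ centered at $1$. Take the model of $\tilde h$ with distinct nodes in the interior of $I$ and with $s_1=1$. Then $g(e_i)=\varepsilon$, and (6) shows that $B_0$ is a multiple of $e_1$.

Let $C$ be the set of directions whose ratio $x/y$ is a value of $x_{\tilde h}/y_{\tilde h}$ on $I$. This set is a neighborhood of every $e_i$, and it contains every direction with $x=y$. By Lemma 3 and (3),

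$$g\ge\varepsilon\ \text{ on } C,\quad\text{with equality only at } e_1,\dots,e_n.\tag{14}$$

This proves the first statement.

Next consider the open sets

$$U_+=\{y>x,\ g<\varepsilon\},\qquad U_-=\{y<x,\ g<\varepsilon\}.$$

By (14), they are disjoint from $C$, and $g\ge\varepsilon$ on their boundaries. If both are nonempty, they are the two further wells required.

As the nodes tend to $1$, our model in the Newton basis tends to $\mathcal M_n(\tilde h)=\mathcal M_n(h)$. It therefore suffices that

$$U_+\text{ and }U_-\text{ be nonempty for }\mathcal M_n(h).\tag{15}$$

In $\mathcal M_n(h)$ take $B=(1,r,\dots,r^{n-1})$ with $r=\pm\frac12$. Then $m=1$, and $x,y$ are partial sums of the Taylor series of $K_1,K_2$, evaluated at $(1+r,1+r)$. These kernels are holomorphic on the bidisc of radius $1$ about $(1,1)$. Hence $(x,y)\to(x_h(1+r),y_h(1+r))$ as $n\to\infty$. The two limits lie on opposite sides of $x=y$, and at each of them $G<G^*=\varepsilon$. Thus (15) holds for all large $n$. ∎

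To make the $n$ minima global, we use a different part of the level curve, where one variance is much smaller than the other.

**THEOREM 4.** *For each $n$ there is an $\varepsilon_n>0$ with the following property. If $0<\varepsilon<\varepsilon_n$ and $B_1,\dots,B_n$ are linearly independent, then for some pair of populations $\min g=\varepsilon$, and the minimum is attained exactly in the directions $B_1,\dots,B_n$.*

**Proof:** Again take $B_i=e_i$. Let $g_\eta(m,x,y)$ be the Bayes error for $N(0,\eta x)$ and $N(m,y)$. Put $L=\log(1/\eta)$ and $c_\eta=\sqrt{\eta L/(2\pi)}$.

As $\eta\to0$, the crossing points are $a_\pm=\pm\sqrt{\eta x\,(L+O(1))}$, and

$$2g_\eta=\int_{a_-}^{a_+}\frac{e^{-(a-m)^2/(2y)}}{\sqrt{2\pi y}}\,da+\Phi\Big(\frac{-a_+}{\sqrt{\eta x}}\Big)+\Phi\Big(\frac{a_-}{\sqrt{\eta x}}\Big).$$

The last two terms are $O(\sqrt{\eta/L})$, since $T(z)\to1$. These estimates are uniform in a small complex neighborhood of any real $(m,x,y)$ with $x,y>0$. By Cauchy's estimates,

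$$g_\eta/c_\eta\to J(m,x,y)=\sqrt{x/y}\;e^{-m^2/(2y)}\tag{16}$$

locally uniformly, together with all derivatives.

Let $\omega(s)$ be the principal solution of $\omega e^\omega=s$. It is holomorphic off $(-\infty,-1/e]$, maps $(-1/e,\infty)$ onto $(-1,\infty)$, and satisfies $0<\operatorname{Im}\omega<\pi$ on $\mathbb C_+$ [12]. Hence $h=e^\omega$ is a nonrational member of $\mathcal B$, and its measure $\nu$ is carried by $[1/e,\infty)$; compare [13]. For $s>-1/e$,

$$x_h=\frac{e^\omega}{1+\omega},\qquad y_h=\frac1{1+\omega},\qquad J(1,x_h,y_h)=e^{-1/2}.$$

Fix $n$ distinct nodes in $(\frac12,2)$, and take the model of $h$. For $B=(b_1,\dots,b_n)$, formulas (5) and (7) give

$$x+sy-h(s)m^2=\int\tau(s+\tau)\Big(\sum_i\frac{b_i}{s_i+\tau}-\frac m{s+\tau}\Big)^2d\nu(\tau).\tag{17}$$

If $m=1$, choose $s>-1/e$ with $y_h(s)=y$. Then (17) gives $x\ge x_h(s)$, so $J\ge e^{-1/2}$. Equality requires the rational function in parentheses to vanish identically, which means that $B$ is some $e_i$. If $m=0$, formula (17) holds also at $s=-1/e$ and gives $x/y>1/e$. Thus $J$ has minimum $e^{-1/2}$, attained exactly at the $e_i$.

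Now put $\varepsilon=e^{-1/2}c_\eta$, which takes every sufficiently small positive value. Since $J_x>0$ and $h''<0$, (16) and the Implicit Function Theorem give duals $h_\eta$ of the curves $g_\eta(1,x,y)=\varepsilon$. They converge to $h$ with all derivatives on $I=[\frac12,2]$.

Take the model of $h_\eta$ at the same nodes, and multiply its first covariance matrix by $\eta$. The resulting populations have $g(B)=g_\eta(m,x,y)$, where $x,y$ are computed before this multiplication.

There is a fixed open neighborhood of $\{e_1,\dots,e_n\}$ on which, for all small $\eta$, the ratio $x/y$ is a value of $x_{h_\eta}/y_{h_\eta}$ on $I$. On it, Lemma 3 and (3) give $g\ge\varepsilon$, with equality exactly at the $e_i$. On its compact complement, $g/c_\eta$ converges uniformly to the function $J$ of the limiting model, which exceeds $e^{-1/2}$ there. Hence $g>\varepsilon$ on the complement when $\eta$ is small. ∎

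## 6. A Numerical Example

In this section we show that $n_0(\varepsilon)=3$ is admissible in Theorem 3 for

$$\varepsilon=\Phi(-1/\sqrt3)\approx0.282.$$

Write $h=h_\varepsilon$. Since $\mathcal M_3(h)$ consists of the first three coordinates of $\mathcal M_n(h)$, it suffices to verify (15) for $n=3$.

Put $\xi=(s-1)/(s+1)$ and

$$Q(\xi)=\frac{s}{(1+s)h(s)}=\frac{1+\xi}2z_1^2+\frac{1-\xi}2z_2^2 .$$

This function is even, with $Q(0)=\frac13$ and $Q'=(z_1^2-z_2^2)/2$. The logarithm of (8) reads

$$2\operatorname{artanh}\xi=-Q'+\operatorname{artanh}\frac{-Q'}{Q-\xi Q'} .$$

Substitute $Q=\frac13(1-q_2\xi^2-q_4\xi^4)+O(\xi^6)$. The coefficients of $\xi$ and $\xi^3$ give

$$2=\tfrac83q_2,\qquad\tfrac23=\tfrac{16}3q_4-2q_2^2+\tfrac83q_2^3 .$$

Hence $q_2=\frac34$ and $q_4=\frac18$.

Now take the populations

$$\mu=\tfrac1{\sqrt3}(1,\sqrt2,1)^T,\qquad\Sigma_1=I-\Lambda,\qquad\Sigma_2=I+\Lambda,\qquad\Lambda=\tfrac1{\sqrt2}\operatorname{diag}(1,0,-1),$$

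and define $\hat h$ by $1/\hat h(s)=\mu^T(\Sigma_1+s\Sigma_2)^{-1}\mu$. Then

$$\frac s{(1+s)\hat h(s)}=\frac{1-\xi^2}{6}\Big(1+\frac1{1-\xi^2/2}\Big)=\frac13\Big(1-\frac34\xi^2-\frac18\xi^4\Big)+O(\xi^6).$$

Thus $\hat h$ and $h$ agree through order five at $s=1$, and $\mathcal M_3(\hat h)=\mathcal M_3(h)$.

The vectors $B(s)=\hat h(s)\mu^T(\Sigma_1+s\Sigma_2)^{-1}$ satisfy $B(s)\mu=1$. As in (13), the products $B(s)\Sigma_kB(r)^T$ are the kernels of $\hat h$. The matrix with rows $B(1)$, $B'(1)$, $B''(1)/2$ therefore carries these populations to $\mathcal M_3(h)$. It is invertible by Lemma 2(a), so (15) may be checked on the displayed populations.

For $B=(1,0,0)$ we have $m=1/\sqrt3$, $x=1-1/\sqrt2$ and $y=1+1/\sqrt2$. Assigning the interval $[-0.96,\,0.72]$ to $\Pi_1$ shows that

$$2g(B)<\Phi(-1.33)+\Phi(-1.77)+\Phi(0.11)-\Phi(-1.18)<0.556,$$

whereas $2\varepsilon>2\Phi(-0.58)>0.561$. The direction $(0,0,1)$ has the same error, with $x$ and $y$ interchanged. This verifies (15).

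Theorem 3 now supplies $n+2$ disjoint wells for every $n\ge3$. They persist for all nearby regular pairs, whose local minima are strict by Theorem 1. We have proved the following.

**Corollary.** *For $n\ge3$,*

$$n+2\le M(n)\le166n .$$

*At least $n+2$ strict local minima occur on a nonempty open set of parameters.*

## 7. Concluding Remarks

The order of $M(n)$ is now determined, but its exact value is not. The constant $166$ comes from a crude count of degrees, and we know of no pair of populations with more than $n+2$ strict local minima.

A justification of the starting vector $B_0$ is requested in [1]. Theorem 3 shows that, at every error level and in sufficiently high dimension, $B_0$ can be one of $n$ strict local minima of which none is optimal. A guarantee that descent from $B_0$ reaches the optimum must therefore assume more than the smallness of $g(B_0)$. Our constructions are worst cases. They give no lower bound on the depth of the wells and do not show how often many minima occur in practice.

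Finally, Theorem 4 needs a small error when $n$ is large, whereas Theorem 2 does not. It would be of interest to know whether, for a fixed value of $\min g$, the number of isolated global minima of $g$ is bounded independently of $n$.
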